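\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Recovering every item's performance distribution from paired comparisons with covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Paired-comparison models explain each outcome by two latent performances, whose distribution is usually prescribed or treated as a nuisance. We give every item its own unknown performance distribution and show that, with one continuous covariate, wins and losses can reveal all of these distributions. This is known to fail when the items share one asymmetric shape. We prove that light-tailed distributions are identified whenever their characteristic functions have no common non-real zero. Suppose that $n$ items have $s$-smooth densities, bounded away from zero on unknown intervals, and that a quantitative form of this condition holds. Then the minimax rate in total variation from $m$ comparisons is $(n/m)^{s/(2s+5)}$, the same as if the distributions of all opponents were known. A polynomial-time estimator attains this rate up to a logarithmic factor. Consequently, paired comparisons suffice to predict the finishing order in contests among several items. For arbitrary bounded distributions, we estimate the winning probabilities in polynomial time at the minimax squared-error rate $(n/m)^{2/3}$, again up to a logarithmic factor. The main tool is a Lipschitz bound for the inverse problem, uniform in $n$, which we derive from the corona theorem.
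\end{abstract}

\section{Introduction}

Since \citet{Thurstone}, the outcome of a paired comparison has been explained by latent performances. Item $i$ produces a random performance $U_i$, its opponent produces $U_j$, and the larger one wins. The Thurstone and Bradley--Terry \citep{BT} models write $U_i=\theta_i+\epsilon_i$ and prescribe one distribution for all the $\epsilon_i$. An item is then described by its merit $\theta_i$ alone. Such a model cannot distinguish a steady team from an erratic one, or a team with occasional collapses from one with occasional brilliance. These differences affect upsets, handicaps and contests with more than two entrants.

\citet{Song} recently showed that the noise distribution need not be prescribed if a continuous covariate, called a special regressor, shifts the comparison. They integrate the noise out and obtain consistent and asymptotically normal estimators of merits and covariate effects as the number of items grows. Their work raises the question of whether the latent distributions themselves can be learned. We study this question with a separate unknown distribution $\mu_i$ for each item:
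\begin{equation}\label{model}
i\text{ defeats }j\quad\Longleftrightarrow\quad U_i-U_j+X+Z^\top\eta>0,\qquad U_i\sim\mu_i,\quad U_j\sim\mu_j .
\end{equation}
Here $X$ is the special regressor and $Z$ contains the other covariates, such as the venue.

There is a classical reason to expect a negative answer. If the $\epsilon_i$ have a common distribution, then replacing each $\epsilon_i$ by $-\epsilon_i$ changes no pairwise probability. The Gumbel distribution and its mirror image both give the Bradley--Terry model, although they disagree about triples \citep{Yellott}. In general, if $\varphi_i$ is the characteristic function of $\mu_i$, the data depend only on the products $\varphi_i(t)\overline{\varphi_j(t)}$. One phase is lost at every frequency $t$, however many items are compared.

We show that differences between the items restore these phases, at no cost in the rate of estimation. There are three contributions.
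\begin{enumerate}
\item Light-tailed distributions are identified up to a common shift if the $\varphi_i$ have no common non-real zero. Three items suffice (Theorem \ref{thm-id}).
\item Our main result concerns $s$-smooth densities that are bounded away from zero on unknown intervals and satisfy a quantitative version of this condition. With $n$ items and $m$ comparisons, the minimax rate for the average total variation error is exactly $(n/m)^{s/(2s+5)}$. Knowing the densities of all opponents would not improve it. It is attained in polynomial time up to a logarithmic factor (Theorems \ref{thm-inv} and \ref{thm-main}).
\item Without any smoothness or heterogeneity, the minimax squared error for the winning probabilities is $(n/m)^{2/3}$. This too is attained in polynomial time up to a logarithmic factor (Theorem \ref{thm-curves}).
\end{enumerate}
The comparisons may be sparse: the minimax errors vanish as soon as $m/n\to\infty$. The conditional density of $X$ may be unknown, non-smooth and different for every pair, and it is never estimated.

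\subsection{Literature review}

For a known link, the theory with many items begins with \citet{SY}. It now covers general links \citep{HXC}, general graphs \citep{HLX}, and linear or nonparametric covariate effects \citep{Yan,Luo}; see \citet{Fang} for a survey. \citet{Oliveira} and \citet{Yamasaki} fit an unknown link shared by all pairs. \citet{Shah} estimate winning probabilities under stochastic transitivity, which model \eqref{model} need not satisfy. \citet{Azari} fit item-specific distributions from parametric families to rankings. The closest statistical work is \citet{Song}, which builds on the special regressor of \citet{Lewbel}. That such a regressor traces out a latent distribution is used by \citet{LML}. In our setting it reveals only the marginal distributions of the differences $U_i-U_j$. The lemma of \citet{Kotlarski} does not apply, since it requires the joint distribution of two differences.

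The algebra behind our identification theorem is known in signal processing. For finite sequences without common zeros, \citet{XLTK} identify several channels from linear cross-relations, and \citet{Raz} and \citet{JH} recover signals from their auto- and cross-correlations. Theorem \ref{thm-id} carries this argument over to probability distributions, and our estimator uses the cross-relations. Rates of estimation require more, namely stability that is uniform in the resolution and in $n$. Phase retrieval on an infinite-dimensional Hilbert space is never uniformly stable \citep{CCD}. We obtain stability from the supports of the densities and from the corona theorem \citep{Carleson,Rosenblum,Tolokonnikov}. Related B\'ezout identities are used for deconvolution with known kernels by \citet{CW}.

Our estimator of the winning probabilities combines nuclear-norm regression \citep{Klopp}, applied at each frequency as in \citet{ZA}, with adaptive partitions in the spirit of \citet{BS}. The new step is to learn a partition for each pair and use it to suppress the noise at high frequencies. We know of no earlier rate for recovering nonparametric item-specific distributions from paired comparisons.

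Section \ref{sec2} gives the model, its identifiability and the estimators. Section \ref{sec3} states the rates, and Section \ref{sec4} discusses their scope. All proofs are in the Supplementary Material at the end of the paper.

{\bf Notations:} We write $\avg_i$ for $n^{-1}\sum_{i=1}^n$, $\ii=\sqrt{-1}$ and $\br{z}=1+|z|$. The nuclear and Frobenius norms are $\|\cdot\|_*$ and $\|\cdot\|_F$. For a function or distribution $f$, put
\[
\|f\|_{-2}^2=\int\Big|\int e^{\ii tx}f(x)\,dx\Big|^2\br{t}^{-4}\,dt .
\]
This is equivalent to the dual norm of $\|\chi\|_2+\|\chi''\|_2$. A function is \emph{$s$-smooth with constant $L$} on an interval if its derivatives of order $0,\dots,\lceil s\rceil-1$ are bounded by $L$, and the last one is H\"older with exponent $s+1-\lceil s\rceil$ and constant $L$. By $0$-smooth we mean bounded. Positive constants $c,C$ may change from line to line. They depend only on the quantities $p,L,s,c_0$ in the conditions being assumed.

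\section{Model, Identifiability and Estimation}\label{sec2}

\subsection{Nonparametric paired-comparison model}

There are $n\ge3$ items. We observe $m$ independent copies of $(I,J,X,Z,Y)$, where $(I,J)$ is an ordered pair of distinct items, $X\in\R$, $Z\in\R^p$ with $p$ fixed, and $Y$ indicates that $I$ wins according to \eqref{model}. The two performances are drawn afresh in each comparison, independently of each other and of the covariates. The merit $\theta_i$ is the mean of $\mu_i$. Let $\nu_{ij}$ be the distribution of $U_j-U_i$, and call $P_{ij}(v)=\P(U_j-U_i<v)$ the \emph{winning curve}. Then
\[
\P(Y=1\mid I,J,X,Z)=P_{IJ}(X+Z^\top\eta).
\]
The following condition is used for estimation. Its numerical constants fix the units.

\begin{condition}\label{con-design}
Each $\mu_i$ is supported in $[-1/4,1/4]$, and the array is centered: $\sum_i\theta_i=0$. Also $\eta\in[-1,1]^p$, $\|Z\|_1\le1/4$ and $n\le m\le Ln^2$. Each ordered pair of distinct items has probability between $1/(Ln^2)$ and $L/n^2$. Given $(I,J,Z)$, the density of $X$ is at most $L$, and is at least $1/L$ on $[-3/4,3/4]$. The eigenvalues of $\E\Var(Z\mid I,J)$ are at least $1/L$.
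\end{condition}

As in \citet{Song}, the range of $X$ covers that of the other terms. Each $\nu_{ij}$ is supported in $W=[-1/2,1/2]$. A \emph{curve array} $\wh P=(\wh P_{ij})_{i\ne j}$ is any array of distribution functions of probability measures $\wh\nu_{ij}$ on $W$. We use the losses
\[
D(\wh P,P)^2=\frac1{n^2}\sum_{i\ne j}\|\wh P_{ij}-P_{ij}\|_2^2,\qquad
R(\wh f)=\E\{\wh f(I,J,X,Z)-P_{IJ}(X+Z^\top\eta)\}^2,
\]
where the expectation is over a new comparison. For $\wh f=\wh P_{IJ}(X+Z^\top\wh\eta)$ we write $R(\wh P,\wh\eta)$.

\subsection{Identifiability}

A special regressor with enough range identifies $\eta$ and the winning curves; see Lemma \ref{lem-eta}. The issue is whether the curves identify the $\mu_i$. The next theorem does not need Condition \ref{con-design}.

\begin{theorem}\label{thm-id}
Let the items be the vertices of a connected graph that is not bipartite. Suppose that $\int\exp(|x|^\alpha)\,d\mu_i<\infty$ for all $i$ and some $\alpha>3/2$. Let $\tilde\mu_i$ be any probability distributions that give the same winning curves on all edges. Then their characteristic functions are $\tilde\varphi_i=u\varphi_i$ for a single meromorphic function $u$. It satisfies $u(z)u(-z)=1$, and its poles are common non-real zeros of the $\varphi_i$. If there is no such zero, the $\tilde\mu_i$ are the $\mu_i$ shifted by one constant.
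\end{theorem}

For example, a single normal or uniform item identifies all the others, and one need not know that it is present. As a second example, let $U_i=\theta_i+\sigma_i\epsilon_i$ with a common unknown light-tailed shape. A common zero forces $\sigma_1/\sigma_2$ to be a ratio of two zeros of one entire function. Hence the model is identified for all but countably many values of $\sigma_1/\sigma_2$. The usual assumption of equal scales is one of the exceptional cases.

None of the hypotheses can simply be deleted. On a bipartite graph, a normal component can be moved from one side to the other. An asymmetric convolution factor shared by all items can be reflected. A Poisson factor shows that some tail condition is needed, since its characteristic function has no zeros.

For rates we use a smoothness class and a quantitative form of the condition on zeros.

\begin{condition}\label{con-smooth}
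For some $s\ge1$, each $\mu_i$ has a density $g_i$ in the following class $\G$. The density vanishes outside an unknown interval $[a_i,b_i]\subset[-1/4,1/4]$. On that interval it is at least $1/L$ and is $s$-smooth with constant $L$.
\end{condition}

It follows that $b_i-a_i\ge1/L$ and that $g_i$ has total variation at most $3L$ on $\R$. For $g\in\G$ with support $[a,b]$ and characteristic function $\varphi$, define
\[
\Phi_g(z)=\frac{\br{z}\,|\varphi(z)|}{\max(|e^{\ii az}|,|e^{\ii bz}|)},\qquad z\in\mathbb C .
\]
Integration by parts gives $\Phi_g\le C$. Shifting $g$ does not change $\Phi_g$, so the next condition does not restrict the merits.

\begin{condition}\label{con-het}
There is $c_0>0$ such that $\avg_i\Phi_{g_i}(z)^2\ge c_0$ for all $z\in\mathbb C$.
\end{condition}

For items sampled from a population, this follows from two qualitative requirements.

\begin{lemma}\label{lem-pop}
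Let $g_1,g_2,\dots$ be shifts of independent draws from a distribution $\Pi$ on $\G$. Suppose that no $z\in\mathbb C$ is a zero of $\varphi$ for $\Pi$-almost every $g$. Suppose also that the slope $\kappa(g)=\{\log g(b)-\log g(a)\}/(b-a)$ is not almost surely constant. Then there is $c_0>0$, depending on $\Pi$, such that almost surely Condition \ref{con-het} holds for all large $n$.
\end{lemma}

For instance, if $g(x)\propto e^{\kappa x}$ on $[a,b]$, all zeros of $\varphi$ lie on the line $\operatorname{Im}z=\kappa$. It is therefore enough that a positive fraction of the population has this form with a non-constant $\kappa$. The remaining densities in $\G$ may be arbitrary.

\subsection{Estimation}\label{sec-est}

We first estimate the curves and then invert them. Put $\gamma=s+2$ when Condition \ref{con-smooth} is assumed, and $\gamma=1$ otherwise. The constants $s$ and $L$ are treated as known.

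The simplest curve estimator is the \emph{net estimator}. Take a minimal net of radius $(n/m)^{\gamma/(2\gamma+1)}$, in the distance $D$, among the centered arrays $(\mu_i)$ of the assumed class. Take a grid of mesh $m^{-2}$ for $\eta$. Minimize the sum of squared prediction errors over both. This requires an exponential search. Steps 1--3 below define the \emph{convex estimator}, which takes polynomial time. Step 4 converts either curve estimator into densities.

\medskip\noindent{\bf Step 1: endpoints.} This step is used only under Condition \ref{con-smooth}. The left endpoint of $\nu_{ij}$ is $\xi_{ij}=a_j-b_i$, and $P_{ij}$ belongs to $\mathcal B(\xi_{ij})$, where
\[
\mathcal B(\xi)=\big\{F:\ (v-\xi)_+^2/(2L^4)\le F(v)\le L^2(v-\xi)_+^2\ \text{ for }v\in W\big\}.
\]
Given a curve array $\wh P$, let $\wh\xi_{ij}\in W$ minimize the $L^2(W)$ distance from $\wh P_{ij}$ to $\mathcal B(\xi)$. Let $(\wh a_i,\wh b_i)_{i\le n}$ minimize $\sum_{i\ne j}|\wh\xi_{ij}-\wh a_j+\wh b_i|^5$ subject to $\sum_i\wh b_i=0$.

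\medskip\noindent{\bf Step 2: regression with given partitions.} Suppose for now that $\eta$ is known, and put $V=X+Z^\top\eta$. For each pair $(i,j)$, take a partition of $W$ into at most $N$ intervals, called cells; for $i=j$ use one cell. Let $T$ act on an array $H=(H_{ij})$ by projecting $H_{ij}$, in $L^2(W)$, onto the piecewise polynomials of degree at most $\lceil\gamma\rceil$ on its partition. Write $\|H\|^2=n^{-2}\sum_{i,j}\|H_{ij}\|_{L^2(W)}^2$ and $e_k(v)=e^{2\pi\ii kv}$.

Take a fresh batch of $nd$ comparisons, with empirical mean $\wh\E$. Consider the real arrays $H=\sum_{|k|\le d}H^{(k)}e_k$, where $H^{(k)}\in\mathbb C^{n\times n}$, such that $(TH)_{ij}$ has mean square at most one on every cell. Let $\wh H$ minimize the convex function
\begin{equation}\label{eq-reg}
\wh\E\big[\I(V\in W)\{Y-V-\tfrac12-(TH)_{IJ}(V)\}^2\big]+\|H-TH\|^2+\Omega(H),
\end{equation}
where, for a large constant $C_\lambda$,
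\[
\Omega(H)=\frac1n\sum_{|k|\le d}\lambda_k\|H^{(k)}\|_*,\qquad
\lambda_k=C_\lambda\bigg\{\Big(\frac{N\log m}{d\br{k}}\Big)^{1/2}+\frac{\log m}{d}\bigg\}.
\]
The output $\wh P_{ij}$ is the $L^2(W)$ projection of $v+\frac12+(T\wh H)_{ij}(v)$ onto the nondecreasing functions with values in $[0,1]$.

\medskip\noindent{\bf Step 3: learning the partitions.} Start from uniform distribution functions. In round $r=1,2,\dots$, put $K=2^r$ and apply Step 2 with $d=\lceil K^{2\gamma+1}\log^2m\rceil$. Stop when the first half of the sample cannot supply another batch. The partitions start from $K$ equal bins. They are refined using the previous output $\wh P$ and a large fixed integer $A$.
\begin{itemize}
\item If $\gamma=1$, let $\wh p_l$ be the average of $\wh P_{ij}$ over bin $l$, with $\wh p_0=0$ and $\wh p_{K+1}=1$. Divide bin $l$ into $A\lceil1+K(\wh p_{l+1}-\wh p_{l-1})\rceil$ equal cells.
\item If $\gamma=s+2$, apply Step 1. Let $\wh\xi$ run over the four points of $\{\wh a_j,\wh b_j\}-\{\wh a_i,\wh b_i\}$, each moved to the nearest point of $W$. Add those knots $\wh\xi\pm K^{-\gamma}(1+1/A)^l$, $l\ge0$, that lie in $W$.
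\end{itemize}
In both cases we can take $N=CAK$. Since $\eta$ is unknown, run this procedure for every point of the grid for $\eta$. Select one result by least squares on the second half of the sample.

\medskip\noindent{\bf Step 4: from curves to densities.} The true densities satisfy the linear relations $g_j*\nu_{li}=g_i*\nu_{lj}$. Their average second moment is
\[
S=\frac1{2n^2}\sum_{i\ne j}\{\operatorname{mean}(\nu_{ij})\}^2+\frac1{2n(n-1)}\sum_{i\ne j}\Var(\nu_{ij}).
\]
Given $\wh P$, define $\wh S$ by the same formula and apply Step 1. Consider $\tau\in[-1/4,1/4]$ and probability densities $\rho_i$ on $[-1/4,1/4]$ with total variation at most $3L$ on $\R$. Minimize
\begin{equation}\label{eq-J}
\begin{split}
\mathcal J(\rho,\tau)={}&\frac1{n^3}\sum_{i,j,l\text{ distinct}}\|\rho_j*\wh\nu_{li}-\rho_i*\wh\nu_{lj}\|_2^2\\
&+\avg_i\int\big\{(\wh a_i+\tau-x)_+^4+(x-\wh b_i-\tau)_+^4\big\}\rho_i(x)\,dx\\
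&+\Big(\avg_i\int x\rho_i\Big)^2+\Big(\avg_i\int x^2\rho_i-\wh S\Big)^2 .
\end{split}
\end{equation}
For each value of the scalar $\tau$, this is a convex quadratic problem. Finally, let $\wh g_i$ be a member of $\G$ nearest to $\rho_i$ in $\|\cdot\|_{-2}$. Section \ref{sec-comp} gives the discretization that makes all four steps run in time polynomial in $m$.

\section{Theoretical Results}\label{sec3}

We begin with the winning probabilities, for which no heterogeneity is needed.

\begin{theorem}\label{thm-curves}
Suppose that Condition \ref{con-design} holds. Let $\gamma=1$, or let Condition \ref{con-smooth} hold and $\gamma=s+2$. Then the net and convex estimators satisfy, respectively,
\[
\E R(\wh P,\wh\eta)\le C\Big(\frac nm\Big)^{\frac{2\gamma}{2\gamma+1}},\qquad
\E R(\wh P,\wh\eta)\le C\Big(\frac{n\log^2m}m\Big)^{\frac{2\gamma}{2\gamma+1}} .
\]
For every design allowed by Condition \ref{con-design}, $\inf_{\wh f}\sup\E R(\wh f)\ge c(n/m)^{2/3}$, where the supremum is over all $(\mu_i)$ and $\eta$ allowed by that condition.
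\end{theorem}

The case $\gamma=1$ allows atoms, so the curves may jump at different places for different pairs. Keeping $K$ frequencies without learning the partitions gives the bound $1/K+Kn/m$, apart from logarithms. That bound is at best of order $(n/m)^{1/2}$.

Together with Theorem \ref{thm-id}, this yields consistency for the latent distributions without smoothness. Let $F_i$ be the distribution function of $\mu_i$.

\begin{corollary}\label{cor-cons}
Suppose that Condition \ref{con-design} holds and $m/n\to\infty$. Suppose that the empirical distribution of $\mu_1,\dots,\mu_n$ converges weakly to $\Pi$, and that the characteristic functions of the members of the support of $\Pi$ have no common non-real zero. Then the distribution functions selected by the net estimator with $\gamma=1$ satisfy $\avg_i\|\wh F_i-F_i\|_1\to0$ in probability.
\end{corollary}

The next theorem is deterministic and is the central step of the paper.

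\begin{theorem}\label{thm-inv}
Suppose that a centered array satisfies Conditions \ref{con-smooth} and \ref{con-het}, and that $n\ge n_0(L,c_0)$. For every curve array $\wh P$, the output of Step 4 satisfies
\[
\avg_i\|\wh g_i-g_i\|_{-2}^2\le C\,D(\wh P,P)^2,\qquad
\avg_i\|\wh g_i-g_i\|_1\le C\,D(\wh P,P)^{s/(s+2)} .
\]
\end{theorem}

Two derivatives would be lost even against known opponents. One is lost because a winning curve is a distribution function, and one through convolution with the opponent's density. Theorem \ref{thm-inv} says that the unknown phases and supports cause no further loss. This leads to the main result.

\begin{theorem}\label{thm-main}
Suppose that Conditions \ref{con-design}--\ref{con-het} hold and $n\ge n_0(L,c_0)$.
\begin{enumerate}
\item[(a)] Step 4 applied to the net estimator gives
\[
\E\,\avg_i\|\wh g_i-g_i\|_1\le C(n/m)^{s/(2s+5)} .
\]
\item[(b)] Step 4 applied to the convex estimator gives, in polynomial time,
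\[
\E\,\avg_i\|\wh g_i-g_i\|_1\le C(n\log^2m/m)^{s/(2s+5)} .
\]
\item[(c)] Suppose that some centered array satisfies Conditions \ref{con-smooth} and \ref{con-het} with $(L/2,2c_0)$ in place of $(L,c_0)$. Then, for every allowed design,
\[
\inf_{\wh g}\ \sup\ \E\,\avg_i\|\wh g_i-g_i\|_1\ge c(n/m)^{s/(2s+5)},
\]
where the supremum is over the models satisfying the three conditions. This remains true if the estimator of $g_i$ is given $\eta$ and every $g_j$ with $j\ne i$.
\end{enumerate}
\end{theorem}

Condition \ref{con-het} cannot be omitted from (a) or (b), as the reflection of a common asymmetric shape shows. When it holds, pairs also determine larger contests.

\begin{corollary}\label{cor-race}
Under the assumptions of Theorem \ref{thm-main}, choose $k$ distinct items uniformly at random and rank them by $U_i+x_i$, where the $x_i$ are handicaps. Estimate the distribution of the finishing order by substituting $\wh g_i$ for $g_i$. The total variation error, maximized over all handicaps, has expectation at most $k$ times the bound in (a) or (b), respectively.
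\end{corollary}

\section{Summary}\label{sec4}

A special regressor allows more than the removal of an unknown noise distribution. In a heterogeneous population, it reveals the performance distribution of every item. Under Conditions \ref{con-design}--\ref{con-het}, the rate is the one available against known opponents, and polynomial-time computation costs at most a logarithmic factor.

The results have several limits. The rates for the densities use the jumps at the ends of the supports. For other bounded distributions we prove consistency, and for unbounded light-tailed ones only identifiability. The errors are averaged over items. We sample pairs independently, whereas \citet{Song} use a complete schedule, and our noise must be a difference of independent performances, which they do not require. We do not derive limiting distributions or adapt to $s$. The estimators establish polynomial-time attainability, and we have not studied their numerical performance.

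\appendix
\section*{Supplementary Material}
\renewcommand{\thesection}{S\arabic{section}}

\section{Proofs of Theorem \ref{thm-id} and Lemma \ref{lem-pop}}

\begin{proof}[Proof of Theorem \ref{thm-id}]
If $ij$ is an edge, then $\tilde U_i-\tilde U_j$ has the distribution of $U_i-U_j$. Hence $\E\exp(|\tilde U_i-\tilde U_j|^\alpha/2^\alpha)<\infty$. By Fubini's theorem, the same holds with $\tilde U_j$ replaced by some constant. So all $\varphi_i$ and $\tilde\varphi_i$ are entire of order at most $\alpha/(\alpha-1)<3$.

Put $u_i=\tilde\varphi_i/\varphi_i$. On each edge, $u_i(z)u_j(-z)=1$. Thus two items with a common neighbor have the same $u_i$. Any two items are joined by a walk of even length, so all $u_i$ equal one function $u$, and $u(z)u(-z)=1$. For real $t$ we have $u(-t)=\overline{u(t)}$. Therefore $|u|=1$ on $\R$, and $u$ has no real pole. Since $u\varphi_i$ is entire, every pole of $u$ is a zero of every $\varphi_i$.

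If there is no common non-real zero, then $u$ is entire, and it has no zeros because $u(z)u(-z)=1$. An entire quotient of two functions of order less than $3$ has order less than $3$. Hadamard's theorem and $u(0)=1$ give $u(z)=\exp(q_1z+q_2z^2)$. The identity $u(z)u(-z)=1$ forces $q_2=0$, and $|u|=1$ on $\R$ forces $q_1$ to be imaginary.
\end{proof}

The proof also applies to infinite graphs and to graphs with loops, where a loop compares two independent performances of one item.

\begin{proof}[Proof of Lemma \ref{lem-pop}]
Let $y=\operatorname{Im}z$ and $M=\max(e^{-ay},e^{-by})$. We have
\[
\ii z\varphi(z)=g(b)e^{\ii bz}-g(a)e^{\ii az}-\int_a^bg'(x)e^{\ii zx}dx .
\]
The first two terms together have modulus at least $|g(b)e^{-by}-g(a)e^{-ay}|\ge cM\min(1,|y-\kappa(g)|)$. The integral divided by $M$ is bounded. It tends to zero as $|z|\to\infty$, as one sees by approximating $g'$ in $L^1$ by smooth functions. Hence, for $|z|\ge r$,
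\[
\Phi_g(z)^2\ge c\min(1,|y-\kappa(g)|^2)-\epsilon_r(g),
\]
where $0\le\epsilon_r(g)\le C$ and $\epsilon_r(g)\to0$ as $r\to\infty$. Since $\kappa$ is bounded and not constant, $\inf_y\E\min(1,|y-\kappa|^2)>0$. Fix $r$ so large that the expectation of the right side is bounded below by a positive constant. On $|z|\le r$, the function $\E\Phi_g(z)^2$ is continuous and positive. The strong law holds uniformly in $y$ and in $|z|\le r$, because the functions involved are bounded and uniformly Lipschitz, and only a compact range of $y$ matters. This proves the claim.
\end{proof}

\section{Lemmas on the winning curves}

\begin{lemma}\label{lem-eta}
Suppose that Condition \ref{con-design} holds. For any curve array $\wh P$ and $\wh\eta\in[-1,1]^p$, put $R=R(\wh P,\wh\eta)$. Then $\|\wh\eta-\eta\|_2^2\le CR$ and $D(\wh P,P)^2\le CR^{1/2}$. Under Condition \ref{con-smooth}, $D(\wh P,P)^2\le CR$.
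\end{lemma}

\begin{proof}
The function $\Delta(x)=\wh P_{IJ}(x+Z^\top\wh\eta)-P_{IJ}(x+Z^\top\eta)$ vanishes outside $[-3/4,3/4]$, so $\E\|\Delta\|_2^2\le LR$. As in \citet{Lewbel}, we integrate over $x$:
\[
\int\Delta=\operatorname{mean}(\nu_{IJ})-\operatorname{mean}(\wh\nu_{IJ})+Z^\top(\wh\eta-\eta).
\]
Taking the variance given $(I,J)$ proves the first bound. Shifting a distribution function by $\delta$ changes it by at most $|\delta|$ in squared $L^2$ norm, and by at most $L\delta^2$ if its density is bounded by $L$. The other bounds follow from the triangle inequality and $R\le1$.
\end{proof}

\begin{lemma}\label{lem-end}
Suppose that Condition \ref{con-smooth} holds. Put $\bar b=\avg_ib_i$ and $w_i=|\wh a_i+\bar b-a_i|+|\wh b_i+\bar b-b_i|$. Then Step 1 gives $\avg_iw_i^5\le CD(\wh P,P)^2$.
\end{lemma}

\begin{proof}
If $\xi<\xi'$, the members of $\mathcal B(\xi')$ vanish on $[\xi,\xi']$. So the two sets are at distance at least $c|\xi-\xi'|^{5/2}$. Both $\mathcal B(\xi_{ij})$ and $\mathcal B(\wh\xi_{ij})$ are within $\|\wh P_{ij}-P_{ij}\|_2$ of $\wh P_{ij}$. Hence $|\wh\xi_{ij}-\xi_{ij}|^5\le C\|\wh P_{ij}-P_{ij}\|_2^2$.

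Put $\alpha_i=\wh a_i+\bar b-a_i$ and $\beta_i=\wh b_i+\bar b-b_i$. The true endpoints minus $\bar b$ are feasible in Step 1. By the triangle inequality in $\ell^5$, $n^{-2}\sum_{i\ne j}|\alpha_j-\beta_i|^5\le CD(\wh P,P)^2$. The terms with $i=j$ may be included, by averaging the identity
$\alpha_i-\beta_i=(\alpha_i-\beta_j)-(\alpha_l-\beta_j)+(\alpha_l-\beta_i)$
over distinct indices. Since $\sum_i\beta_i=0$, Jensen's inequality bounds $\avg_j|\alpha_j|^5$. The bound for $\beta$ follows.
\end{proof}

\begin{lemma}\label{lem-reg}
Suppose that Condition \ref{con-design} holds and that $\eta$ is known. For fixed partitions and $1\le d\le m/n$, Step 2 gives
\[
\E D(\wh P,P)^2\le C\big\{D(TP,P)^2+N\log^2m/d\big\},
\]
where $C$ does not depend on the partitions.
\end{lemma}

\begin{proof}
Let $G_{ij}(v)=P_{ij}(v)-v-\frac12$, with $P_{ii}$ defined by two independent performances. Its Fourier coefficients on $W$ are
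\[
G^{(0)}_{ij}=\theta_i-\theta_j,\qquad
G^{(k)}_{ij}=\frac{\varphi_i(2\pi k)\overline{\varphi_j(2\pi k)}}{2\pi\ii k}\quad(k\ne0).
\]
Each $G^{(k)}$ thus has rank at most two. Let $H^\circ$ be the Fej\'er mean of $G$ of degree $d$. Its coefficients also have rank at most two. It is feasible because $|H^\circ_{ij}|\le1$, and $\|H^\circ-G\|^2\le C/d$.

\emph{Noise.} Let $\ell_H$ be the loss inside $\wh\E$ in \eqref{eq-reg}. Taking the supremum over feasible $H$, put
\[
\Xi=\sup_H\big\{(\E-\wh\E)(\ell_H-\ell_{H^\circ})-\Omega(H-H^\circ)\big\}.
\]
Feasibility implies $|(TH)_{ij}|\le C$, so $\ell_H$ is a Lipschitz function of $\I(V\in W)(TH)_{IJ}(V)$. The contraction inequality for Rademacher averages remains valid when a fixed function of $H$ is subtracted inside the supremum \citep{MZ}. Together with symmetrization, it gives
\begin{equation}\label{eq-Xi}
\E\Xi\le\E\sup_H\Big\{C\,\wh\E\big[\varepsilon\,\I(V\in W)\{T(H-H^\circ)\}_{IJ}(V)\big]-\Omega(H-H^\circ)\Big\},
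\end{equation}
where the $\varepsilon$ are independent signs. The empirical mean here equals $\sum_k\sum_{i,j}M^{(k)}_{ij}(H-H^\circ)^{(k)}_{ij}$. The matrix $M^{(k)}$ is the average of $nd$ independent matrices, each with the single entry $\varepsilon\I(V\in W)(T_{IJ}e_k)(V)$ in position $(I,J)$. Here $T_{ij}$ is the projection for the pair $(i,j)$.

On a cell of length $h$, integration by parts against the Legendre polynomials gives $|T_{ij}e_k|\le C\min\{1,1/(|k|h)\}$. The cell contributes at most $C/\br{k}$ to $\|T_{ij}e_k\|_2^2$, whatever its length. Thus
\[
\|T_{ij}e_k\|_\infty\le C,\qquad \|T_{ij}e_k\|_2^2\le CN/\br{k}.
\]
The sum $ndM^{(k)}$ therefore has bounded summands and matrix variance at most $CdN/\br{k}$. Apply the matrix Bernstein inequality \citep[Theorem 1.6]{Tropp} and a union bound. For large $C_\lambda$, with probability at least $1-1/m$, all the operator norms satisfy $C\|M^{(k)}\|_{\rm op}\le\lambda_k/n$, with $C$ as in \eqref{eq-Xi}. On this event the supremum in \eqref{eq-Xi} is zero. It is always bounded, so $\E\Xi\le C/m$.

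\emph{Curvature.} Put $\mathcal E(H)=\|TH-G\|^2+\|H-TH\|^2$. Consider the expectation of the first two terms of \eqref{eq-reg}, minus the constant $\E[\I(V\in W)\{Y-P_{IJ}(V)\}^2]$. For feasible $H$, it lies between $c\mathcal E(H)-C/n$ and $C\mathcal E(H)$. The term $C/n$ accounts for the diagonal. With $\Delta=\wh H-H^\circ$, optimality gives
\[
c\mathcal E(\wh H)\le C\mathcal E(H^\circ)+C/n+\Xi+\Omega(\Delta)+\Omega(H^\circ)-\Omega(\wh H).
\]
If a matrix $B$ has rank at most two, then $\|B'\|_*+\|B\|_*-\|B+B'\|_*\le4\|B'\|_F$. Indeed, the nuclear norm is additive on $B$ and the part of $B'$ orthogonal to its row and column spaces, and the rest of $B'$ has rank at most four. The three $\Omega$ terms are consequently at most $4(\sum_k\lambda_k^2)^{1/2}\|\Delta\|$. Also $\|\Delta\|^2\le4\mathcal E(\wh H)+4\mathcal E(H^\circ)$. Hence
\[
\E\mathcal E(\wh H)\le C\Big\{\mathcal E(H^\circ)+\frac1n+\sum_k\lambda_k^2\Big\}.
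\]
Now $\mathcal E(H^\circ)\le C\{D(TP,P)^2+1/n+1/d\}$, $1/n\le L/d$, and $\sum_k\lambda_k^2\le CN\log^2m/d$. The final projection is onto a convex set containing $P_{ij}$, so it does not increase the error.
\end{proof}

\begin{lemma}\label{lem-part}
For either value of $\gamma$, the partitions built in Step 3 from any curve array $\wh P$ satisfy
\[
D(TP,P)^2\le CK^{-2\gamma}+CA^{-1}D(\wh P,P)^2,
\]
where $C$ does not depend on $A$.
\end{lemma}

\begin{proof}
Let $\gamma=1$ and fix a pair. Let $\epsilon_l$ be the absolute difference between the averages of $\wh P_{ij}$ and $P_{ij}$ on bin $l$, with $\epsilon_0=\epsilon_{K+1}=0$. Then $\sum_l\epsilon_l^2/K\le\|\wh P_{ij}-P_{ij}\|_2^2$. Put $o_l=\wh p_{l+1}-\wh p_{l-1}$, so that $\sum_lo_l\le2$. By monotonicity, $P_{ij}$ increases by at most $o_l+\epsilon_{l-1}+\epsilon_{l+1}$ inside bin $l$. Approximating by constants on the cells gives a squared error of at most
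\[
\sum_l\frac{(o_l+\epsilon_{l-1}+\epsilon_{l+1})^2}{KA(1+Ko_l)}\le\frac4{AK^2}+\frac8A\|\wh P_{ij}-P_{ij}\|_2^2 .
\]

Let $\gamma=s+2$. Call the four points of $\{a_j,b_j\}-\{a_i,b_i\}$ breakpoints. Extending the interior derivatives $g_i'$ and $g_j'$ by zero, we have
\[
P_{ij}''(v)=g_j(a_j)g_i(a_j-v)-g_j(b_j)g_i(b_j-v)+\int g_j'(x)g_i(x-v)\,dx .
\]
This is bounded. Between breakpoints, the first two terms are $s$-smooth. The derivative of the third is
\[
g_i(b_i)g_j'(b_i+v)-g_i(a_i)g_j'(a_i+v)-\int g_j'(x)g_i'(x-v)\,dx .
\]
Between breakpoints, the limits of the last integral are affine in $v$. After rescaling its range to $[0,1]$, we see that this expression is $(s-1)$-smooth. Thus $P_{ij}$ is $\gamma$-smooth between breakpoints, with constant $C$.

Cells without a breakpoint contribute at most $CK^{-2\gamma}$ in total. A cell containing a breakpoint has length at most $2K^{-\gamma}+(w_i+w_j)/A$. Since $P_{ij}''$ is bounded, it contributes at most $C$ times the fifth power of its length. Average over pairs and use Lemma \ref{lem-end}.
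\end{proof}

\section{Upper bounds in Theorem \ref{thm-curves}, and Corollary \ref{cor-cons}}

We use the following fact \citep[Theorem 7.1]{GKKW}. Least squares over a finite set $\mathcal F$ of $[0,1]$-valued predictors, based on $m'$ observations independent of $\mathcal F$, satisfies
\begin{equation}\label{eq-select}
\E R(\wh f)\le2\min_{f\in\mathcal F}R(f)+C(1+\log|\mathcal F|)/m'.
\end{equation}
Also, $R(P',\eta')\le C\{D(P',P)^2+\|\eta'-\eta\|_2\}$ for every curve array $P'$.

\emph{The net estimator.} We claim that the model has metric entropy at most $Cn\epsilon^{-1/\gamma}$ in $D$, for $\epsilon\le1$. For $\gamma=1$, use $\|P'_{ij}-P_{ij}\|_2\le\|F'_i-F_i\|_2+\|F'_j-F_j\|_2$, where primes denote a second model. Bounded monotone functions have $L^2$ entropy at most $C/\epsilon$ \citep[Theorem 2.7.5]{VW}.

For $\gamma=s+2$, put $g^{[2]}(x)=\int(x-y)_+g(y)\,dy$. Then
\begin{equation}\label{eq-g2}
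P_{ji}(v)=-\int g_i^{[2]}(v+y)\,dg_j(y),\qquad P_{ij}(v)=1-P_{ji}(-v).
\end{equation}
Changing $g_i$ therefore changes its curves by at most $3L$ times the uniform change in $g_i^{[2]}$. This function is Lipschitz, zero to the left of $a_i$, $\gamma$-smooth on $[a_i,b_i]$, and affine with slope one to the right. Discretize the endpoints and apply the entropy bound for smooth functions \citep[Theorem 2.7.1]{VW}. This gives entropy at most $C\epsilon^{-1/\gamma}$ per item, and proves the claim.

With $\epsilon=(n/m)^{\gamma/(2\gamma+1)}$, inequality \eqref{eq-select} gives
$\E R\le C\{\epsilon^2+(n\epsilon^{-1/\gamma}+\log m)/m\}\le C\epsilon^2$.

\emph{The convex estimator.} First let $\eta$ be known, and let $E_r$ be the expectation of $D(\wh P,P)^2$ after round $r$. The batches are independent, so Lemmas \ref{lem-reg} and \ref{lem-part} give
\[
E_r\le CA^{-1}E_{r-1}+CA\,2^{-2\gamma r},\qquad E_0\le1 .
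\]
Fix $A$ so that $C/A\le2^{-2\gamma-1}$. Then $E_r\le C2^{-2\gamma r}$. The last round $r$, which may be $0$, satisfies $2^{(2\gamma+1)r}\ge cm/(n\log^2m)$. This is the required rate.

For unknown $\eta$, let $\eta'$ be the nearest grid point. Generate outcomes with $\eta'$ from the same performances and covariates. Because $X$ has a bounded density, they all agree with the actual outcomes with probability at least $1-C/m$. The run for $\eta'$ therefore attains the same rate in $R$, up to an additional $C/m$. Apply \eqref{eq-select} conditionally on the first half of the sample. \qed

\begin{proof}[Proof of Corollary \ref{cor-cons}]
Theorem \ref{thm-curves} and Lemma \ref{lem-eta} give $D(\wh P,P)\to0$ in probability. It is therefore enough to treat a deterministic sequence of centered arrays $(\tilde\mu_i)$ with $D(\tilde P,P)\to0$. Note that $n\to\infty$, because $m\le Ln^2$.

The distributions on $[-1/4,1/4]$ form a compact metric space. Let $\Gamma$ be any weak limit point of the empirical distributions of the pairs $(\mu_i,\tilde\mu_i)$. Its first marginal is $\Pi$. The squared $L^2$ distance between two winning curves is a continuous function of the four distributions involved. Its integral under $\Gamma\otimes\Gamma$ is zero, so it vanishes for any two points in the support of $\Gamma$. Apply Theorem \ref{thm-id} to this support, with all edges and loops. It shows that $\tilde\mu$ is a fixed shift of $\mu$ throughout the support. The shift is zero by centering. Hence $\avg_i\|\tilde F_i-F_i\|_1\to0$ along every convergent subsequence.
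\end{proof}

\section{Proof of Theorem \ref{thm-inv}}

We use the corona theorem in its dimension-free form \citep{Rosenblum,Tolokonnikov}:

\begin{quote}
Let $f_1,\dots,f_n$ be analytic in a half-plane, with $0<c_1\le\sum_i|f_i|^2\le C_1$ there. Then there are analytic $\omega_1,\dots,\omega_n$ with $\sum_i\omega_if_i=1$ and $\sum_i|\omega_i|^2\le C_2$, where $C_2$ depends only on $c_1$ and $C_1$.
\end{quote}
By rescaling, the sums may be replaced by averages. Let $\mathcal H_+$ and $\mathcal H_-$ be the Hardy spaces $H^2$ of the upper and lower half-planes, viewed as subspaces of $L^2(\R)$. They consist of the transforms $\int e^{\ii tx}f(x)\,dx$ of $L^2$ functions supported in $[0,\infty)$ and $(-\infty,0]$, respectively.

Write $D=D(\wh P,P)\le1$. For any feasible density $\rho_j$, integration by parts gives
\begin{equation}\label{eq-conv}
\|\rho_j*(\wh\nu_{li}-\nu_{li})\|_2\le3L\|\wh P_{li}-P_{li}\|_2 .
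\end{equation}
Also $|\wh S-S|\le CD$. Together with Lemma \ref{lem-end}, these bounds give $\mathcal J(g,\bar b)\le CD^2$. The minimizer therefore satisfies
\begin{equation}\label{eq-Jsmall}
\mathcal J(\rho,\tau)\le CD^2 .
\end{equation}
Let $\psi_i$ be the characteristic function of $\rho_i$, so that $|\psi_i(t)|\le C/\br{t}$. Put $\delta=\tau-\bar b$, so that $|\delta|\le1/2$.

\medskip\noindent\emph{1. Reduction to one multiplier.} For real $t$, define
\[
u(t)=\frac{\avg_i\psi_i(t)\overline{\varphi_i(t)}}{\avg_i|\varphi_i(t)|^2}.
\]
Condition \ref{con-het} gives $|u|\le C$. By \eqref{eq-conv}, \eqref{eq-Jsmall} and Plancherel's theorem,
\[
\int\frac1{n^3}\sum_{i,j,l\text{ distinct}}|\varphi_l|^2\,|\psi_j\varphi_i-\psi_i\varphi_j|^2\,dt\le CD^2 .
\]
Since $|\varphi_l|\le C/\br{t}$, we have $n^{-1}\sum_{l\ne i,j}|\varphi_l|^2\ge c_0/(2\br{t}^2)$ for $n\ge n_0$. Lagrange's identity states that
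\[
\frac1{n^2}\sum_{i,j}|\psi_j\varphi_i-\psi_i\varphi_j|^2=2\big(\avg_i|\varphi_i|^2\big)\big(\avg_i|\psi_i-u\varphi_i|^2\big).
\]
Consequently,
\begin{equation}\label{eq-u}
\avg_i\int|\psi_i-u\varphi_i|^2\br{t}^{-4}dt\le CD^2 .
\end{equation}

\medskip\noindent\emph{2. Correcting the supports.} Let $h_i(x)$ be the distance from $x$ to $[a_i+\delta,b_i+\delta]$, and put $m_i=\int h_i^4\rho_i$. The endpoints of this interval are within $w_i$ of $\wh a_i+\tau$ and $\wh b_i+\tau$. Since $\rho_i\le3L$, the region $h_i\le2w_i$ contributes at most $Cw_i^5$ to $m_i$. Elsewhere, $h_i^4$ is at most $16$ times the weight in the second line of \eqref{eq-J}. Thus $\avg_im_i\le CD^2$. Splitting the integral at $h_i=m_i^{1/5}$ gives $\int h_i^{3/2}\rho_i\le Cm_i^{1/2}$.

For a test function $\chi$, let $\chi^\sharp$ agree with $\chi$ on $[a_i+\delta,b_i+\delta]$ and continue along its tangent lines outside. Define a distribution $\rho_i^\sharp$ by $\chi\mapsto\int\chi^\sharp\rho_i$. It is supported in $[a_i+\delta,b_i+\delta]$. Since $|\chi-\chi^\sharp|\le\|\chi''\|_2h_i^{3/2}$, we have $\|\rho_i^\sharp-\rho_i\|_{-2}^2\le Cm_i$. Hence \eqref{eq-u} also holds with $\psi_i$ replaced by the transform $\psi_i^\sharp$ of $\rho_i^\sharp$.

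\medskip\noindent\emph{3. The multiplier is nearly a quadratic polynomial.} Put $u_0(t)=e^{-\ii\delta t}u(t)$. In the upper half-plane, the functions $f_i(z)=(z+\ii)e^{-\ii a_iz}\varphi_i(z)$ satisfy $c\le\avg_i|f_i|^2\le C$, by Condition \ref{con-het}. Choose analytic $\omega_i$ with $\avg_i\omega_if_i=1$ and $\avg_i|\omega_i|^2\le C$. These relations pass to the boundary values.

The function $e^{-\ii(a_i+\delta)t}\psi_i^\sharp(t)/(t+\ii)^2$ is square integrable. It is the transform of a convolution of two distributions supported in $[0,\infty)$, so it lies in $\mathcal H_+$. Multiplication by $\omega_i$ preserves $\mathcal H_+$. Moreover,
\[
\avg_i\frac{\omega_i\,e^{-\ii(a_i+\delta)t}\psi_i^\sharp}{(t+\ii)^2}-\frac{u_0}{(t+\ii)^3}
=\avg_i\frac{\omega_i\,e^{-\ii(a_i+\delta)t}(\psi_i^\sharp-u\varphi_i)}{(t+\ii)^2}.
\]
The right side has $L^2$ norm at most $CD$, by the Cauchy--Schwarz inequality and part 2. Thus $u_0/(t+\ii)^3$ is within $CD$ of $\mathcal H_+$. The same argument in the lower half-plane, with $(z-\ii)e^{-\ii b_iz}\varphi_i(z)$, shows that $u_0/(t-\ii)^3$ is within $CD$ of $\mathcal H_-$.

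Let $B(t)=\{(t-\ii)/(t+\ii)\}^3$, a finite Blaschke product. There is an orthogonal decomposition
\[
L^2(\R)=\mathcal H_-\oplus\big\{Q/(t+\ii)^3:\deg Q\le2\big\}\oplus B\mathcal H_+ .
\]
The first conclusion above bounds the component of $u_0/(t+\ii)^3$ in $\mathcal H_-$. The second says that this function is within $CD$ of $B\mathcal H_-$, and so bounds its component in $B\mathcal H_+$. Hence there is a polynomial $Q$ of degree at most two with
\begin{equation}\label{eq-Q}
\int|u_0-Q|^2\br{t}^{-6}dt\le CD^2 .
\end{equation}

\medskip\noindent\emph{4. Moments determine the polynomial.} Put $\psi_\bullet=\avg_i\psi_i$ and $\varphi_\bullet=\avg_i\varphi_i$. By \eqref{eq-u} and \eqref{eq-Q}, the function $\psi_\bullet-Qe^{\ii\delta t}\varphi_\bullet$ is the transform of a distribution with $\|\cdot\|_{-2}$ norm at most $CD$. That distribution is supported in $[-1,1]$, so its moments of order $0$, $1$ and $2$ are $O(D)$. By the last line of \eqref{eq-J}, the Taylor coefficients of $\psi_\bullet$ and $\varphi_\bullet$ at zero also agree through order two, up to $O(D)$.

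Since $\varphi_\bullet(0)=1$ and its derivatives are bounded, the coefficients of $Q$ are within $CD$ of those of $Q_\delta(t)=1-\ii\delta t-\delta^2t^2/2$. As $\int\br{t}^{4-6}dt<\infty$, inequality \eqref{eq-Q} holds with $Q_\delta$ in place of $Q$.

Now $u_0$ is bounded, whereas $|Q_\delta(t)|\ge\delta^2t^2/2$. Thus $|u_0-Q_\delta|\ge1$ for $|t|\ge C/|\delta|$, and \eqref{eq-Q} yields $|\delta|^5\le CD^2$. On the other hand,
\[
\int|Q_\delta-e^{-\ii\delta t}|^2\br{t}^{-6}dt\le C\int\min(|\delta t|^6,|\delta t|^4)\,t^{-6}dt\le C|\delta|^5 .
\]
Therefore $\int|u-1|^2\br{t}^{-6}dt\le CD^2$. With \eqref{eq-u}, this proves $\avg_i\|\rho_i-g_i\|_{-2}^2\le CD^2$. Passing to a nearest member of $\G$ at most doubles each error. The first assertion follows.

\medskip\noindent\emph{5. Interpolation.} Let $g\in\G$. Let $f\ge0$ be $s$-smooth with constant $C$ on a subinterval of $[-1/4,1/4]$, and zero elsewhere. We show that
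\begin{equation}\label{eq-interp}
\|f-g\|_1\le C\|f-g\|_{-2}^{s/(s+2)} .
\end{equation}
Put $\Delta=f-g$ and $\|\Delta\|_{-2}=h^{s+2}$. We may assume that $h$ is small. Then the intersection $\mathcal I$ of the two intervals has length at least $1/(2L)$. Otherwise $\Delta\le-1/L$ on an interval of length $1/(4L)$, and a test function supported there gives $h\ge c$.

Take smooth kernels $k^+$ and $k^-$ supported in $[0,1]$ and $[-1,0]$, with integral one and vanishing moments of order $1,\dots,\lceil s\rceil$. Put $k_h^\pm=h^{-1}k^\pm(\cdot/h)$. At each $x\in\mathcal I$, one of the two convolutions $k_h^\pm*\Delta(x)$ uses only points of $\mathcal I$, and so is within $Ch^s$ of $\Delta(x)$. By Plancherel's theorem, $\|k_h^\pm*\Delta\|_2\le Ch^{-2}\|\Delta\|_{-2}=Ch^s$. Hence $\int_{\mathcal I}|\Delta|\le Ch^s$.

To the left of $\mathcal I$, one of the two functions vanishes identically, so $\Delta$ has constant sign. Test $\Delta$ against a smooth cutoff that equals one on this part of $[-1/4,1/4]$ and falls to zero within $\mathcal I$. The $L^1$ norm of this part is then at most $Ch^{s+2}+\int_{\mathcal I}|\Delta|$. The part to the right of $\mathcal I$ is treated in the same way. This proves \eqref{eq-interp}, and Jensen's inequality gives the second assertion. \qed

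\section{Proofs of Theorem \ref{thm-main}, Corollary \ref{cor-race} and the lower bound in Theorem \ref{thm-curves}}

Lemma \ref{lem-eta} and Theorem \ref{thm-inv} give $\avg_i\|\wh g_i-g_i\|_1\le CR(\wh P,\wh\eta)^{s/(2s+4)}$. The bounds in (a) and (b) follow from Jensen's inequality and Theorem \ref{thm-curves} with $\gamma=s+2$. Corollary \ref{cor-race} follows because the total variation distance between product measures is at most the sum of the distances between their factors.

For (c), set $\eta=0$ and start from an array $(g_i^\circ)$ with the stated slack. Fix a nonzero smooth function $\zeta$ supported in $(0,1)$. Place a number of order $1/h$ of disjoint intervals $[x_{ik},x_{ik}+h]$ in the middle third of $[a_i,b_i]$. For $\sigma_{ik}\in\{0,1\}$, define
\begin{equation}\label{eq-cube}
g_i^\sigma(x)=g_i^\circ(x)+c_1h^s\sum_k\sigma_{ik}\,\zeta''\{(x-x_{ik})/h\}.
\end{equation}
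Masses, means and supports are unchanged. The perturbation is $s$-smooth with constant $Cc_1$ and has total variation at most $Cc_1$. It therefore changes $\Phi_{g_i}$ by at most $Cc_1$. For small $c_1$, every array in \eqref{eq-cube} satisfies the conditions.

Change one bit $\sigma_{ik}$. Only comparisons involving $i$ are affected, and these have probability at most $2L/n$. By \eqref{eq-g2}, each affected curve changes by at most $Ch^{2s+5}$ in squared $L^2$ norm. The change occurs at distance at least $1/(3L)$ from both ends of the support of $\nu_{ij}$. There, both curves lie in $[c,1-c]$. The Kullback--Leibler divergence between the two samples is thus at most $C(m/n)h^{2s+5}$.

Choose $h=c(n/m)^{1/(2s+5)}$. Under the uniform prior on $\sigma$, every test for $\sigma_{ik}$ errs with probability at least $1/4$, even when all other bits are known. Each bit accounts for $ch^{s+1}/n$ of the loss, and there are at least $cn/h$ bits. Assouad's argument \citep[Section 2.7]{Tsybakov} gives risk at least $ch^s$. Since the other bits were allowed to be known, the last assertion of (c) follows as well.

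For the lower bound in Theorem \ref{thm-curves}, again set $\eta=0$. Give $\lfloor n/2\rfloor$ items the point mass at zero. For the others, use \eqref{eq-cube} with $s=0$ and $g_i^\circ$ uniform on $[-1/4,1/4]$. One bit changes $F_i$ by a constant multiple of $h^3$ in squared $L^2$ norm. It changes each affected curve by no more, and only where that curve lies in $[c,1-c]$. The divergence is at most $C(m/n)h^3$, so we take $h=c(n/m)^{1/3}$. Against a point mass $j$, we have $P_{ji}=F_i$. Each bit therefore accounts for at least $ch^3/n$ of $R$, on disjoint parts of the design space. The same argument gives risk at least $ch^2$. \qed

\section{Computation}\label{sec-comp}

Problem \eqref{eq-reg} is a semidefinite program of polynomial size with bounded sublevel sets. Solving it to accuracy $1/m$ adds $O(1/m)$ in Lemma \ref{lem-reg}. There are $O(\log m)$ rounds for each of the $O(m^{2p})$ grid values of $\eta$.

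Restrict $\wh P_{ij}$ and $\rho_i$ to step functions on a grid of mesh about $m^{-2}$, and restrict $\xi$ and $\tau$ to such a grid. Step 1 then consists of one-dimensional searches and one convex problem. Problem \eqref{eq-J} is a convex quadratic program for each $\tau$. The bin averages of the $g_i$ are feasible, and with the grid point nearest to $\bar b$ they give $\mathcal J\le C(D^2+1/m)$. The proofs of Lemmas \ref{lem-end} and \ref{lem-part} and of Theorem \ref{thm-inv} use $D$ only as an upper bound. They therefore hold with $D^2+1/m$ in place of $D^2$.

For the last projection in Step 4, search over the two endpoints on the grid. For given endpoints, use restrictions of splines of degree $\lceil s\rceil$ on the grid. Require their B-spline coefficients to be nonnegative and to satisfy the finite-difference form of $s$-smoothness with a large constant. These are polynomially many linear inequalities, and they imply $s$-smoothness with constant $C$. One such spline is within $O(1/m)$ of $g_i$ in $L^1$: take as coefficients the values of a nonnegative $s$-smooth extension of $g_i$. The projection is now a convex quadratic program, and \eqref{eq-interp} applies to its solution. Rescale the solution to have integral one, or use any density if it vanishes. This at most doubles its $L^1$ error. None of these changes affects the rates.

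\end{document}
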